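\documentclass[pre,onecolumn,amsmath,amssymb,floatfix]{revtex4-2}

\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sX}{\mathsf{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Mate-finding Allee effects and the failure of competitive exclusion at equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Lotka-Volterra and replicator dynamics, $r$ limiting factors support at most $r$ types at an asymptotically stable equilibrium. We show that a mate-finding Allee effect, which only adds a cost of rarity, removes this limit, and we determine the law that replaces it. Let $a$ be the ratio of the mate-finding half-saturation density to the carrying capacity. We maximize the number of types at a locally stable equilibrium, with bounded interaction coefficients and with mating probabilities bounded away from zero. When the total density is free, we also bound the mortalities and the competition coefficients away from zero. For each fixed $r\ge2$ the maximum grows as $a^{-(r-1)/(3r)}$ when $a\to0$, up to constant factors. Two resources, or a game of rank one, can thus support of order $a^{-1/6}$ types. The effect needs nonreciprocal interactions, but these can be arbitrarily close to neutral. For $r\ge\ln(1/a)+2$ the maximum is $\min\{(r/a)^{1/3},a^{-1/2}\}$ up to logarithmic factors. The largest communities on few factors are fragile: for fixed $r\ge2$ and $\beta\ge2$, if the Jacobian must tolerate perturbations of size $a^\beta$, the maximum is of order $\ln^2(1/a)$.
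\end{abstract}

\maketitle

\section{Introduction}

The competitive exclusion principle states that $r$ resources, or more generally $r$ limiting factors, cannot sustain more than $r$ species at an attracting equilibrium~\cite{Volterra1928,MacArthurLevins1964,Levin1970}. Its counterpart for the replicator equation~\cite{TaylorJonker1978,HofbauerSigmund1998} bounds the number of coexisting strategies in terms of the rank of the payoff matrix. Much of coexistence theory concerns the ways around this bound. Some of them give up the equilibrium, through cycles, chaos, or a fluctuating environment~\cite{ArmstrongMcGehee1976,HuismanWeissing1999,HeningNguyen2020}. Others impose exact trade-offs that make the equilibrium degenerate~\cite{Posfai2017}. The standard way of keeping an isolated equilibrium is to give each species a \emph{negative} density dependence of its own, such as interference or density-dependent mortality~\cite{Cantrell2004,Ruan2007,YangPark2023}.

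Sexual reproduction gives each species a density dependence of the opposite sign. At density $u$, in units of the carrying capacity $K$, a common model for the probability of mating is~\cite{Dennis1989,Boukal2002,Courchamp2008}
\begin{equation}
\Phi(u)=\frac{u}{u+a},\qquad a=\frac{\theta}{K},
\label{eq:Phi}
\end{equation}
where $\theta$ is the half-saturation density. This Allee effect is a cost of rarity, and it usually appears in the literature as an obstacle to coexistence and a limit to species packing~\cite{HopfHopf1985,Schreiber2019}. Mate-search costs can preserve ecologically equivalent species in a heterogeneous landscape~\cite{MGonigle2012}, but that mechanism relies on spatial segregation.

Our starting point is the recent work of Kuperman~\cite{Kuperman2026}, who derived a replicator equation with mate finding and crowding from the demography of the types. He found that the rarity advantage of his model is due to the type-specific crowding, and that only a penalty on rare types remains when the crowding is shared. With type-specific crowding, his demographic term stabilizes the symmetric state of $n\ge3$ strategies only for $a<1/[n(n-2)]$. His analysis covers two strategies, rock-paper-scissors, and symmetric states. It leaves open how many types can coexist when they have no private niche and interact only through a few shared factors. Since mate finding adds a positive feedback to each type, one would expect the answer to be at most $r$.

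In this work we prove that this expectation fails for every $r\ge2$, and we find the correct order of growth. We consider bounded interactions and types whose mating probability is bounded away from zero, under the precise conditions of Sec.~\ref{sec:model}. For fixed $r$, the largest number of types at a locally stable equilibrium is then
\begin{equation}
S_r(a)\asymp a^{-(r-1)/(3r)}\qquad(a\to0),
\label{eq:intro}
\end{equation}
where $\asymp$ means equality up to constant factors. The exponents are $1/6$, $2/9$, $1/4,\dots$ for $r=2,3,4,\dots$, and they tend to $1/3$. To our knowledge, neither this law nor the possibility of an unbounded diversity at equilibrium sustained by mate limitation has been reported.

We first write the models with free and with constant total density (Sec.~\ref{sec:model}). We reduce both to one matrix problem, show that exclusion survives for reciprocal interactions, and give an example with three types on two factors (Sec.~\ref{sec:general}). We then prove Eq.~\eqref{eq:intro}, by a construction and a matching upper bound (Sec.~\ref{sec:fixed}). Finally, we let the number of factors grow as $a\to0$ (Sec.~\ref{sec:many}), and we determine how much diversity remains when we demand a margin of stability (Sec.~\ref{sec:robust}).

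\section{Model}
\label{sec:model}

\subsection{Free and constant total density}

There are $n$ types with densities $x_i$, in units of $K$. Births require a mate of the same type, and competition adds to the mortality $m_i$:
\begin{equation}
\dot x_i=x_i\big[\Phi(x_i)-m_i-(\sM\x)_i\big].
\label{eq:free}
\end{equation}
If competition acts through $r$ factors that depend linearly on the densities, then $\rank\sM\le r$.

If an external regulation holds $\sum_ix_i=1$, we obtain the replicator equation
\begin{equation}
\dot x_i=x_i\big[f_i-\bar f\,\big],\qquad f_i=\Phi(x_i)+(\sA\x)_i,\qquad \bar f=\sum_kx_kf_k,
\label{eq:rep}
\end{equation}
with $A_{ij}=1-m_i-M_{ij}$. In this model we allow an arbitrary payoff matrix. Let $\Pi=\sI-\one\one^{\!\top}/n$ be the projection on the tangent space of the simplex. The matrix $\sA'=\Pi\sA\Pi$ is what remains of the game after we remove the constant fitness differences and the payoffs common to all types, and we call its rank the rank of the game. The regulation counts as one factor, so that $r$ factors correspond to $\rank\sA'\le r-1$. If we replace $\Phi$ by a constant, the equilibrium conditions of both models become linear, and an isolated positive equilibrium requires $n\le r$.

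Up to a rescaling of the time and the parameters, Eq.~\eqref{eq:rep} is the model of Ref.~\cite{Kuperman2026} with shared crowding. The type-specific term of that work is $u(1-u)/(u+a)=(1+a)\Phi(u)-u$, which adds the full-rank matrix $-\sI$ to the game.

\subsection{Stable communities}

We fix a constant $L\ge4$. A \emph{stable community on $r$ factors} is an equilibrium with all $x_i>0$ and without eigenvalues of positive real part, subject to
\begin{align}
&\rank\sM\le r,&&1/L\le M_{ij}\le L,&&m_i\ge1/L&&\text{in Eq.~\eqref{eq:free}},\label{eq:classF}\\
&\rank\sA'\le r-1,&&|A_{ij}|\le L,&&\Phi(x_i)\ge1/L&&\text{in Eq.~\eqref{eq:rep}}.\label{eq:classR}
\end{align}
The last condition excludes types that almost never mate and live on their payoff alone. It holds automatically in Eq.~\eqref{eq:free}, where births must balance the mortality.

We denote by $S_r(a)$ the largest number of types in a stable community on $r$ factors. All the results hold for each of the two models separately. The upper bounds apply in particular to every Lyapunov stable equilibrium that satisfies these conditions. The communities that we construct are sinks, that is, their Jacobians are Hurwitz (all eigenvalues have negative real part). They therefore persist under sufficiently small changes of all the parameters.

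\section{General properties}
\label{sec:general}

At a positive equilibrium the Jacobian of Eq.~\eqref{eq:free} is
\begin{equation}
J=\sD-\sX\sM,\qquad \sX=\diag(x_i),\quad\sD=\diag(d_i),
\label{eq:J}
\end{equation}
where the Allee rates
\begin{equation}
d_i=x_i\Phi'(x_i)=\Phi(x_i)\big[1-\Phi(x_i)\big]=\frac{a\,\Phi(x_i)^2}{x_i}\in(0,\tfrac14]
\label{eq:d}
\end{equation}
measure the positive feedback of each type on itself. For $x_i\ge a$ the rate decreases with the density, and
\begin{equation}
\frac{a}{4d_i}\le x_i\le\frac{a}{d_i}.
\label{eq:xd}
\end{equation}

The Jacobian of Eq.~\eqref{eq:rep} acts on the vectors with $\sum_ip_i=0$ as
\begin{equation}
J_T\,\p=\sD\p+\sX\sA\p-\x\,\one^{\!\top}(\sD\p+\sX\sA\p),
\label{eq:JT}
\end{equation}
and it does not change if we replace $\sA$ by $\sA'$. To bring it to the form \eqref{eq:J} we set $M_{ij}=1+d_j+(\x^{\!\top}\sA')_j-A'_{ij}$. This matrix has rank at most $r$ and entries bounded by $8L+2$. The resulting $J$ coincides with $J_T$ on the tangent space and satisfies $\one^{\!\top}J=-\one^{\!\top}$. Its spectrum is that of $J_T$ together with $-1$. For a stable community this gives $\tr(\sX\sM)\ge-\tr J\ge1$.

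In Eq.~\eqref{eq:free} the total density $\nu=\sum_ix_i$ is smaller than $L$, since $\nu/L\le(\sM\x)_i<1$. Dividing $J$ by $\nu$ replaces $x_i$, $d_i$, and $a$ by $x_i/\nu$, $d_i/\nu$, and $a/\nu^2\ge a/L^2$. For an upper bound by a negative power of $a$ we may therefore assume $\nu=1$. In both models we arrive at a matrix \eqref{eq:J} without eigenvalues of positive real part and such that
\begin{equation}
\sum_ix_i=1,\qquad \frac a\Lambda\le x_id_i\le\Lambda a,\qquad |M_{ij}|\le\Lambda,\qquad\rank\sM\le r,\qquad \chi\equiv\tr(\sX\sM)\ge\frac1\Lambda,
\label{eq:adm}
\end{equation}
where $\Lambda$ depends only on $L$.

The condition $\tr J\le0$ and the Cauchy-Schwarz inequality give a first, elementary bound,
\begin{equation}
\sigma\equiv\sum_id_i\le\chi\le\Lambda,\qquad\sum_i\frac1{d_i}\le\frac\Lambda a,\qquad n\le\frac{\Lambda}{\sqrt a}.
\label{eq:trace}
\end{equation}
In particular $a\le\Lambda^2$. This bound ignores the rank, and it has the same scaling as the threshold of Ref.~\cite{Kuperman2026}.

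\emph{Reciprocal interactions obey competitive exclusion.} Suppose that $\sM$ is a symmetric matrix $\sM_s$ multiplied on both sides by positive diagonal matrices, as in MacArthur's model~\cite{MacArthur1970}. Then $J$ is diagonally similar to a symmetric matrix $\sD-\mathsf W\sM_s\mathsf W$, with $\mathsf W$ positive and diagonal. Its quadratic form is positive on the kernel of $\sM_s\mathsf W$, so stability requires $n\le r$. If $\sA'$ is symmetric, $J_T$ is self-adjoint for the product $\sum_ip_ip_i'/x_i$, its quadratic form is $\sum_i\Phi'(x_i)p_i^2+\p^{\!\top}\sA'\p$, and the same conclusion follows. The case $r=1$ is always reciprocal, so that a single factor supports at most one type.

Without reciprocity the principle fails already for three types. We label them $0,1,2$ and take
\begin{equation}
a=10^{-3},\qquad
\sM=\begin{pmatrix}0.50&0.22&0.53\\0.50&0.80&0.47\\0.50&0.80&0.47\end{pmatrix},\qquad
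\x=\begin{pmatrix}0.502\\0.099\\0.399\end{pmatrix}.
\label{eq:example}
\end{equation}
The mortalities $m_i=\Phi(x_i)-(\sM\x)_i\simeq0.5138$, $0.4723$, $0.4798$ make $\x$ an equilibrium of Eq.~\eqref{eq:free}. To three digits, the characteristic polynomial of $J$ is
\begin{equation}
\lambda^3+0.503\,\lambda^2+2.76\times10^{-3}\,\lambda+3.38\times10^{-5},
\end{equation}
which satisfies the Routh-Hurwitz conditions by a wide margin. Types 1 and 2 respond to the same factor, and without mate limitation the first would exclude the second. Here the second compensates its higher mortality with a higher density. This balance would be unstable in isolation, and the feedback through type 0 stabilizes it.

\section{A fixed number of factors}
\label{sec:fixed}

\subsection{Power law}

Our main result is the following. \emph{For every $r\ge2$ and $L\ge4$ there are positive constants $c$, $C$, and $a_0$ such that}
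\begin{equation}
c\,a^{-(r-1)/(3r)}\le S_r(a)\le C\,a^{-(r-1)/(3r)}\qquad(0<a<a_0).
\label{eq:main}
\end{equation}
\emph{Moreover, for every $0<\epsilon\le1/24$ the lower bound holds, with $c$ and $a_0$ depending on $\epsilon$, for sinks with}
\begin{equation}
|M_{ij}-\tfrac12|\le4\epsilon,\qquad|m_i-\tfrac12|\le6\epsilon,\qquad|A_{ij}|\le10\epsilon,\qquad\Phi(x_i)\ge1-2\epsilon.
\label{eq:neutral}
\end{equation}
The types can thus be almost neutral, and almost all the individuals can find a mate. In what follows, $c$ and $C$ denote positive constants that may change from line to line and never depend on $a$ or $n$.

\subsection{Construction}
\label{sec:constr}

We first reduce the problem to the design of a linear feedback. Let $a\le\epsilon/2$. Suppose that we have densities $x_1,\dots,x_{n-1}\ge a$, with sum at most $1/2$ and rates $d_j\le\epsilon$. Suppose also that we have a square matrix $\sB$, with at most $r-1$ distinct rows and $|B_{jk}|\le2\epsilon$, such that
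\begin{equation}
J_0=\sD+\sX\sB
\label{eq:J0}
\end{equation}
is Hurwitz. We add a type $0$ with density $x_0=1-\sum_{j\ge1}x_j\ge1/2$, so that $d_0\le2a\le\epsilon$. With $B_{j0}=0$ we define
\begin{equation}
M_{jk}=\tfrac12-B_{jk}\quad(j\ge1),\qquad
M_{0k}=\tfrac12+\frac1{x_0}\Big(d_k+\sum_{j\ge1}x_jB_{jk}\Big),
\label{eq:embed}
\end{equation}
together with $m_i=\Phi(x_i)-(\sM\x)_i$ and $A_{ij}=1-m_i-M_{ij}$. Then $\x$ is an equilibrium of both models. Since $1-\Phi(x_i)=d_i/\Phi(x_i)\le2\epsilon$, the bounds \eqref{eq:neutral} hold.

The types fall into at most $r$ classes with equal rows of $\sM$. The vectors that are constant on the classes form a space of dimension at most $r$, which contains $\one$ and the columns of $\sM$. Hence $\rank\sM\le r$, and $\sA'=-\Pi\sM\Pi$ has rank at most $r-1$. The conditions \eqref{eq:classF} and \eqref{eq:classR} are thus satisfied.

Equation~\eqref{eq:embed} gives $\one^{\!\top}J=-\frac12\one^{\!\top}$. If $s=\sum_{j\ge0}p_j$ and a prime denotes the omission of the component $0$, the linearized equations $\dot\p=J\p$ read
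\begin{equation}
\dot\p'=J_0\,\p'-\tfrac12s\,\x',\qquad\dot s=-\tfrac12s.
\label{eq:triang}
\end{equation}
Therefore $J$ is Hurwitz. By Eq.~\eqref{eq:JT}, $J_T$ is the restriction of $J$ to $s=0$, and $\x$ is a sink of both models.

We now build $J_0$ from $G$ identical uncoupled blocks. Each block has $N$ rare types and $q\ge0$ auxiliary types, which we call relays, with $G(q+1)\le r-1$. We set
\begin{equation}
\xi=\frac1{4r},\qquad\omega=\epsilon\xi,\qquad\tau=\frac\omega2\left(\frac{a}{4\epsilon\xi^2}\right)^{1/(q+2)},
\label{eq:tau}
\end{equation}
and we assume $a\le\epsilon\xi^2$, so that $\tau\le\omega/2$. The relays have density $\xi$ and hence a rate $d\le a/\xi\le\epsilon\xi$. The rare types have the densities $x_i>a$ for which
\begin{equation}
d_i=\frac{\tau}{i^2},\qquad i=1,\dots,N.
\label{eq:ladder}
\end{equation}
Let $p_i$ and $y_k$ be the deviations of the rare types and of the relays from the equilibrium. We prescribe
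\begin{equation}
\dot p_i=d_ip_i-\epsilon x_iy_1,\qquad\dot y_k=\omega y_{k+1}\quad(1\le k\le q),\qquad y_{q+1}\equiv\sum_{i=1}^Nb_ip_i-\sum_{k=1}^qg_ky_k.
\label{eq:block}
\end{equation}
The equation of a relay can be written as $\dot y_k=dy_k+\xi(\epsilon y_{k+1}-dy_k/\xi)$. If $|b_i|,|g_k|\le1$, the block thus has the form \eqref{eq:J0}, with at most $q+1$ distinct rows and $|B_{jk}|\le2\epsilon$.

Eliminating the $p_i$, we find that the characteristic polynomial of the block is
\begin{equation}
\omega^q\prod_{i=1}^N(\lambda-d_i)\left[\Big(\frac\lambda\omega\Big)^q+\sum_{k=1}^qg_k\Big(\frac\lambda\omega\Big)^{k-1}+\epsilon\sum_{i=1}^N\frac{b_ix_i}{\lambda-d_i}\right].
\label{eq:char}
\end{equation}
Since the $d_i$ are distinct, a partial fraction expansion gives unique coefficients for which this polynomial equals $(\lambda+\mu)^{N+q}$, and they depend continuously on $\mu$. This is the pole placement of control theory~\cite{Wonham1967}. The difficulty is that the coefficients can grow exponentially with $N$. The spacing \eqref{eq:ladder} prevents this growth: at $\mu=0$ we have $|b_i|\le1/2$ and $|g_k|<1$ for every $N$ (Appendix~\ref{app:gain}). A small $\mu>0$ therefore gives a Hurwitz block with admissible coefficients.

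The relays have a total density of at most $r\xi=1/4$. By Eq.~\eqref{eq:xd}, that of the rare types is at most $GaN^3/\tau$. We keep it at most $1/4$ by choosing $N$ as large as this bound allows, and we obtain
\begin{equation}
S_r(a)\ge G\left\lfloor\Big(\frac{\tau}{4Ga}\Big)^{1/3}\right\rfloor .
\label{eq:lower}
\end{equation}
For $G=1$ and $q=r-2$ we have $\tau=c\,a^{1/r}$, and Eq.~\eqref{eq:lower} is the lower bound in Eq.~\eqref{eq:main}.

\subsection{Upper bound}
\label{sec:upper}

We must show that no other arrangement of the interactions does better. We use only the conditions \eqref{eq:adm} and the absence of eigenvalues of positive real part. We define
\begin{equation}
E(z)=\prod_i(1-d_iz),\qquad Q(z)=\det(\sI-zJ),\qquad F(z)=\frac{Q(z)}{E(z)}.
\end{equation}
Stability constrains $Q$. A real eigenvalue contributes a factor $1+|\lambda|z$ and a complex pair a factor $1+2|\mathrm{Re}\,\lambda|z+|\lambda|^2z^2$. Hence
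\begin{equation}
Q(z)=1+(\chi-\sigma)z+\cdots\quad\text{has nonnegative coefficients.}
\label{eq:Qpos}
\end{equation}
The rank constrains $F$. Since $F=\det[\sI+\diag(w_i)\sM]$, the expansion in the principal minors of $\sM$ stops at order $r$:
\begin{equation}
F(z)=\sum_{|\alpha|\le r}\det\sM_\alpha\prod_{i\in\alpha}w_i,\qquad w_i=\frac{x_iz}{1-d_iz}.
\label{eq:minors}
\end{equation}
Together, these facts prevent $|E|$ from being too small on the positive axis, and this limits the density of its zeros. The same principle underlies Krein's theorem on entire functions~\cite{LevinBook} and the description by Baranov and Yakubovich~\cite{Baranov2015} of the compact self-adjoint operators that have a quasinilpotent perturbation of rank one. Here we need a quantitative version for rank $r$ and bounded entries, which we prove directly.

The relevant quantity is
\begin{equation}
\mathcal I=\int_0^\infty\ln^+\!\frac1{|E(z)|}\,\frac{\dd z}{z^{3/2}},
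\end{equation}
where $\ln^+=\max(\ln,0)$. The Poisson formula gives $\sum_i\ln(1+Zd_i)\le\sqrt Z\,\mathcal I/\pi$ for every $Z>0$ (Appendix~\ref{app:log}). From $\ln(1+u)\ge1-1/u$ and Eq.~\eqref{eq:trace} we obtain $n\le\sqrt Z\,\mathcal I/\pi+\Lambda/(aZ)$. The choice $Z=(a\mathcal I)^{-2/3}$ yields
\begin{equation}
n\le(\Lambda+1)\left(\frac{\mathcal I^2}{a}\right)^{1/3}.
\label{eq:count}
\end{equation}
It remains to prove that $\mathcal I^2\le Ca^{1/r}$.

We use three estimates, which involve the function $\Omega(z)=\sum_id_i|z|/|1-d_iz|$. For every $Y>0$, and with absolute constants (Appendix~\ref{app:log}),
\begin{align}
\int_0^Y\ln^+\!\frac1{|E(z)|}\,\frac{\dd z}{z^{3/2}}&\le C\sigma\sqrt Y,\label{eq:int1}\\
\int_Y^\infty\ln[1+\Omega(z)]\,\frac{\dd z}{z^{3/2}}&\le C\,\frac{\ln(2+\sigma Y)}{\sqrt Y}.\label{eq:int2}
\end{align}
In addition, there is a polynomial $P$ of degree at most $2r$ such that (Appendix~\ref{app:poly})
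\begin{equation}
|F(z)-P(z)|\le C\,a|z|^2\,\Omega\,\big[1+|z|(1+\sigma|z|)(1+\Omega)\big]^{r-1}
\label{eq:approx}
\end{equation}
for all complex $z$ with $E(z)\ne0$. From here to the end of the proof the constants depend on $r$ and $\Lambda$.

We first bound the sum $\sigma$ of the Allee rates. The function $F$ is analytic for $|z|\le1/(2\sigma)$. On the boundary of this disk we have $\Omega\le1$ and $|z|\ge1/(2\Lambda)$, so that $|F-P|\le Ca\sigma^{-r-1}$. Let $k=2r+1$. Since $P$ has no term of degree $k$, Cauchy's estimate bounds the $k$th Taylor coefficient of $F$ by
\begin{equation}
F_k\le C\,a\,\sigma^{k-r-1}.
\end{equation}
The Taylor coefficients of $1/E$ are the complete symmetric polynomials $h_j$ of the rates, and $h_j\ge\sigma^j/j!$. By Eq.~\eqref{eq:Qpos} there is no cancellation in the product $F=Q\cdot(1/E)$, and
\begin{equation}
F_k\ge h_k+(\chi-\sigma)h_{k-1}\ge\frac{\chi\,\sigma^{k-1}}{k!}.
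\end{equation}
Since $\chi\ge1/\Lambda$, the two inequalities give $\sigma^r\le C_1a$ for some constant $C_1$. We define $T=\frac12(C_1a)^{-1/r}$. Recalling that $a\le\Lambda^2$, we have
\begin{equation}
\sigma T\le\tfrac12,\qquad aT^r\le C,\qquad T\ge c,\qquad Q(T)\ge1+(\chi-\sigma)T\ge T/\Lambda.
\label{eq:T}
\end{equation}

We next bound $1/|E|$ beyond the scale $T$. On $[0,T]$ we have $E\ge1/2$ and $\Omega\le1$, and $Q$ is nondecreasing on the positive axis. Thus $F\le2Q(T)$ and $|F-P|\le CaT^{r+1}\le CQ(T)$, so that $|P|\le CQ(T)$ on $[0,T]$. All norms on the polynomials of degree at most $2r$ in $z/T$ are equivalent, and therefore
\begin{equation}
|P(z)|\le C\,Q(T)\,(z/T)^{2r}\qquad(z\ge T).
\end{equation}
For $z\ge T$, Eqs.~\eqref{eq:approx} and \eqref{eq:T} also give
\begin{equation}
|F-P|\le C\,aT^{r+1}(z/T)^{2r}(1+\Omega)^r\le C\,Q(T)\,(z/T)^{2r}(1+\Omega)^r.
\end{equation}
We add the last two bounds and divide by $Q(z)\ge Q(T)$:
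\begin{equation}
\frac1{|E(z)|}\le C\,(z/T)^{2r}\,[1+\Omega(z)]^r\qquad(z\ge T).
\label{eq:Ebound}
\end{equation}

Finally, we split $\mathcal I$ at $Y=T$. Equations~\eqref{eq:int1}, \eqref{eq:int2}, and \eqref{eq:Ebound}, together with $\sigma T\le1/2$, give $\mathcal I\le CT^{-1/2}$. Hence $\mathcal I^2\le Ca^{1/r}$, and Eq.~\eqref{eq:count} completes the proof of Eq.~\eqref{eq:main}.

\subsection{Explicit resources}

The communities of Sec.~\ref{sec:constr} also exist when the resources have their own dynamics and mating multiplies a resource-dependent fecundity. Let $\x^*$ be one of these equilibria, and let $k(i)$ be the class of type $i$. We consider
\begin{equation}
\dot x_i=x_i\big[\Phi(x_i)R_{k(i)}-\tilde m_i\big],\qquad\dot R_k=\gamma R_k\Big[K_k-R_k-\sum_je_{kj}x_j\Big].
\label{eq:CR}
\end{equation}
Each type consumes all the resources, of which there are at most $r$, and is limited by one of them, as in the competition for essential resources~\cite{Tilman1982}. We choose the positive parameters $\tilde m_i=\Phi(x_i^*)$, $e_{k(i)j}=M_{ij}/\Phi(x_j^*)$, and $K_k=1+\sum_je_{kj}x_j^*$. Then $\x=\x^*$, $R_k=1$ is an equilibrium. As $\gamma\to\infty$, one eigenvalue per resource is asymptotic to $-\gamma$. The other $n$ converge to those of the Schur complement $\mathsf WJ\mathsf W^{-1}$, with $\mathsf W=\diag[\Phi(x_i^*)]$. The equilibrium is thus a sink if the resources renew fast enough. We claim only the lower bound for Eq.~\eqref{eq:CR}.

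\section{Many factors}
\label{sec:many}

The exponents in Eq.~\eqref{eq:main} approach $1/3$, whereas Eq.~\eqref{eq:trace} allows $1/2$. The gap closes when $r$ grows as a power of $1/a$. Let $\ell=\lceil\ln(1/a)\rceil$. \emph{There are positive constants $c$, $C$, and $a_0$, depending only on $L$, such that for $a<a_0$ and every $r>\ell$}
\begin{equation}
c\,\ell^{-2/3}\le\frac{S_r(a)}{\min\{(r/a)^{1/3},\,a^{-1/2}\}}\le C\,\ell^{1/3}.
\label{eq:many}
\end{equation}

For the upper bound we return to Eq.~\eqref{eq:minors}. A minor of order $k$ is at most $\Lambda^kk!$ in modulus, and $\sum_i|w_i|\le z(1+\Omega)$ for $z>0$. Since $Q\ge1$ there,
\begin{equation}
\frac1{|E|}\le|F|\le\sum_{k=0}^r\Big(\Lambda\sum_i|w_i|\Big)^k\le\big[(1+\Lambda z)(1+\Omega)\big]^r.
\end{equation}
We split $\mathcal I$ at $Y=r\ln r$ and use Eqs.~\eqref{eq:int1} and \eqref{eq:int2} with $\sigma\le\Lambda$. This gives $\mathcal I\le C\sqrt{r\ln r}$, with $C$ independent of $r$. By Eq.~\eqref{eq:count}, $n\le C(r\ln r/a)^{1/3}$, which is the required bound for $r\le a^{-1/2}$. For larger $r$ we use Eq.~\eqref{eq:trace}.

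For the lower bound we fix $\epsilon=1/24$ and first assume $r\le r_*=\lfloor\frac14\sqrt{\epsilon/a}\rfloor$, which guarantees $a\le\epsilon\xi^2$. We take $q=\ell-1$ and $G=\lfloor(r-1)/\ell\rfloor$, so that $r/(4\ell)\le G\le r/\ell$. Since $a^{1/(\ell+1)}\ge1/e$, Eq.~\eqref{eq:tau} gives $\tau\ge\epsilon/(8er)$. Hence $\tau/(4Ga)\ge\ell/(2e)\ge1$ for small $a$, and Eq.~\eqref{eq:lower} yields
\begin{equation}
S_r(a)\ge c\,G^{2/3}(ra)^{-1/3}\ge c\,\ell^{-2/3}(r/a)^{1/3}.
\end{equation}
For $r>r_*$ it suffices to note that $S_r\ge S_{r_*}$, that $r_*>\ell$ for small $a$, and that $(r_*/a)^{1/3}\ge c\,a^{-1/2}$.

\section{Robust communities}
\label{sec:robust}

The sinks of Sec.~\ref{sec:constr} have many eigenvalues close to zero, and it is natural to ask how much diversity survives if we require a margin. We measure it by the stability radius~\cite{Hinrichsen1986},
\begin{equation}
\Delta=\min_{\mathrm{Re}\,\lambda=0}\big\|(\lambda-J)^{-1}\big\|^{-1},
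\end{equation}
with the Euclidean operator norm, and with $J_T$ in place of $J$ for the replicator equation. It is the size of the smallest complex perturbation that moves an eigenvalue of a Hurwitz matrix to the imaginary axis.

\emph{If $a$ is smaller than a constant that depends only on $L$, every sink that satisfies Eq.~\eqref{eq:classF} or \eqref{eq:classR} obeys}
\begin{equation}
n\le47\,r\,\ln\frac1a\;\ln\Big(\frac1a+\frac1\Delta\Big).
\label{eq:tradeoff}
\end{equation}
\emph{For fixed $r\ge2$ and $\beta\ge2$, the largest number of types at such a sink with $\Delta\ge a^\beta$ is}
\begin{equation}
S_r^{(\beta)}(a)\asymp\ln^2(1/a)\qquad(a\to0).
\label{eq:robust}
\end{equation}
We prove both statements in Appendix~\ref{app:robust}. The first adapts the constraints that unstable poles impose on the sensitivity of a feedback loop~\cite{Freudenberg1985}. For the second we replace Eq.~\eqref{eq:ladder} by a geometric sequence and place the eigenvalues at $-d_i$. By Eq.~\eqref{eq:tradeoff}, the stability radius of any community that reaches the power law \eqref{eq:main} decays faster than every power of $a$. The fragility is therefore not a defect of our construction. Even with a polynomial margin, however, the number of types on two factors grows without bound.

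\section{Discussion}

We have determined, up to constant factors, how many types with a mate-finding Allee effect can coexist at equilibrium on a fixed number of factors, under the bounds of Sec.~\ref{sec:model}. For $r\ge2$ the number of factors no longer sets a ceiling on the diversity. It sets the exponent with which the ceiling grows with $K/\theta$. The reason is that types with different densities depart from the equilibrium at different rates $d_i$, and a single shared factor can then act differently on each of them. The situation resembles that of several inverted pendulums of different lengths balanced on one cart.

There is no conflict with Levin's theorem~\cite{Levin1970}, in which each mating pool would count as one more factor. What is unexpected is that these factors can sustain coexistence although each of them is a destabilizing feedback. Nonreciprocity can also destabilize a community~\cite{Blumenthal2024}, and neither ingredient alone allows $n>r$ in our models. The conclusion of Ref.~\cite{Kuperman2026}, that mate finding with shared crowding works against coexistence, is thus exact for one factor, but it does not carry over to general games of rank one.

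These results have clear limits. The stability is local, and in Eq.~\eqref{eq:free} a sufficiently rare type always declines. The laws describe the best possible interactions and not typical ones, and our constants are far from optimal. The upper bounds concern equilibria only. On the other hand, the proof of Sec.~\ref{sec:upper} uses only the structure of the Jacobian, and it covers nonlinear responses to the factors whenever the conditions \eqref{eq:adm} hold. We do not know whether cycles or chaotic attractors can exceed the exponents of Eq.~\eqref{eq:main}, or whether successive introductions above the Allee threshold can assemble communities of the size \eqref{eq:robust}.

\appendix

\section{Size of the feedback coefficients}
\label{app:gain}

At $\mu=0$ the bracket in Eq.~\eqref{eq:char} must equal
\begin{equation}
\frac{\lambda^{N+q}}{\omega^q\prod_i(\lambda-d_i)}=\omega^{-q}\sum_{j\ge0}h_j\lambda^{q-j}\qquad(|\lambda|>\tau),
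\end{equation}
where $h_j$ are the complete symmetric polynomials of the rates \eqref{eq:ladder}. The polynomial part gives $g_k=h_j/\omega^j$ with $j=q+1-k\ge1$. Since $h_j\le(\sum_id_i)^j$ and $\sum_id_i<2\tau\le\omega$, we have $0<g_k<1$.

The residue at $d_i$ gives
\begin{equation}
\epsilon\,b_ix_i=\frac{d_i^{\,q+1}}{\omega^q\prod_{j\ne i}(1-i^2/j^2)}.
\end{equation}
The product has a lower bound that does not depend on $N$:
\begin{equation}
\prod_{j\le N,\;j\ne i}\frac{|j-i|\,(j+i)}{j^2}=\frac{(N-i)!\,(N+i)!}{2\,(N!)^2}\ge\frac12 .
\end{equation}
Using $x_id_i\ge a/4$, $d_i\le\tau$, and Eq.~\eqref{eq:tau}, we conclude that
\begin{equation}
|b_i|\le\frac{8\,\tau^{q+2}}{\epsilon\,\omega^qa}=2^{-q-1}\le\frac12 .
\end{equation}

\section{Logarithmic integrals}
\label{app:log}

For $d,y>0$, the Poisson formula in the upper half-plane gives
\begin{equation}
\ln(1+dy^2)=\frac y\pi\int_{-\infty}^\infty\frac{\ln|1-ds^2|}{s^2+y^2}\,\dd s.
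\end{equation}
If we divide by $y$ and let $y\to0$, dominated convergence shows that $\int\ln|1-ds^2|\,s^{-2}\,\dd s=0$. We subtract $y/\pi$ times this integral and set $z=s^2$ and $Z=y^2$:
\begin{equation}
\ln(1+Zd)=\frac{\sqrt Z}{\pi}\int_0^\infty\ln\frac1{|1-dz|}\;\frac{Z}{z+Z}\,\frac{\dd z}{z^{3/2}}.
\end{equation}
We now sum over the rates, and only then replace the logarithm of $1/|E|$ by its positive part. Since $Z/(z+Z)\le1$, we obtain $\sum_i\ln(1+Zd_i)\le\sqrt Z\,\mathcal I/\pi$.

The function $u^{-3/2}\ln^+(1/|1-u|)$ is integrable on $(0,\infty)$ and is $O(u^{-1/2})$ near zero. Its integral over $(0,v)$ is therefore at most $C\sqrt v$ for all $v>0$. With $u=dz$, the contribution of a single factor of $E$ to Eq.~\eqref{eq:int1} is at most $C\sqrt d\,\sqrt{dY}$. The subadditivity of $\ln^+$ under products then proves Eq.~\eqref{eq:int1}.

To prove Eq.~\eqref{eq:int2}, let $\psi(u)=(u/|1-u|)^{1/2}$ for $u>1/2$ and $\psi(u)=0$ otherwise, and let $\Psi(z)=\sum_i\psi(d_iz)$. Since $\psi(u)/u^2$ is integrable,
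\begin{equation}
\Omega\le2\sigma z+\Psi^2,\qquad\int_0^\infty\Psi(z)\,\frac{\dd z}{z^2}=C\sigma.
\end{equation}
For $z\ge Y$ we put $\Theta=(2+\sigma Y)\sqrt{z/Y}$. Then $1+2\sigma z\le\Theta^2$ and $1+\Psi\le\Theta(1+\Psi/\Theta)$, and
\begin{equation}
\ln(1+\Omega)\le\ln\big[(1+2\sigma z)(1+\Psi)^2\big]\le4\ln\Theta+2\Psi/\Theta.
\end{equation}
We integrate against $z^{-3/2}\dd z$ over $(Y,\infty)$. The first term gives $8Y^{-1/2}[1+\ln(2+\sigma Y)]$, and the second gives at most $C\sigma\sqrt Y/(2+\sigma Y)\le CY^{-1/2}$.

\section{Polynomial approximation}
\label{app:poly}

We write $w_i=u_i+v_i$, with
\begin{equation}
u_i=x_iz+x_id_iz^2,\qquad v_i=\frac{x_id_i^2z^3}{1-d_iz}.
\end{equation}
Let $P$ be the sum \eqref{eq:minors} with $u_i$ in place of $w_i$. It is a polynomial of degree at most $2r$. The sums $U=\sum_i|u_i|$ and $V=\sum_i|v_i|$ satisfy
\begin{equation}
U\le|z|(1+\sigma|z|),\qquad V\le\min(\Lambda a,\sigma)\,|z|^2\,\Omega,
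\end{equation}
because $\sum_ix_i=1$ and $x_id_i\le\min(\Lambda a,\sigma)$. In particular $U+V\le|z|(1+\sigma|z|)(1+\Omega)$.

We expand the products in $F-P$ and bound each term by its modulus. A minor of order $k$ is at most $\Lambda^kk!$ in modulus, and each set of $k$ indices corresponds to $k!$ ordered tuples. Hence
\begin{equation}
|F-P|\le\sum_{k=1}^r\Lambda^k\big[(U+V)^k-U^k\big]\le C\,V\,(1+U+V)^{r-1},
\end{equation}
and Eq.~\eqref{eq:approx} follows.

\section{Stability radius}
\label{app:robust}

For the upper bound we use the matrix \eqref{eq:J} without rescaling the total density. In both models $|M_{ij}|\le C$, $\sum_ix_i\le L$, $d_i\ge a/L^3$, and $n\le Ca^{-1/2}$. For small $a$ we thus have $a^2\le d_i\le1/4$ and $\|\sX\sM\|,\|J\|\le C\sqrt n\le1/a$. For the replicator equation, $J$ is block triangular with respect to the tangent space and its orthogonal complement, with diagonal blocks $J_T$ and $-1$. In both models, then, $\|(\lambda-J)^{-1}\|\le1+(1+\|J\|)/\Delta$ on the imaginary axis.

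Let $\Gamma=1/a+1/\Delta$ and
\begin{equation}
H(\lambda)=\frac{\det(\lambda-\sD)}{\det(\lambda-J)}=\det\big[\sI-(\lambda-J)^{-1}\sX\sM\big]=\frac1{\det\big[\sI+(\lambda-\sD)^{-1}\sX\sM\big]}.
\end{equation}
A matrix $\mathsf K$ of rank at most $r$ satisfies $|\det(\sI+\mathsf K)|\le(1+\|\mathsf K\|)^r$. The second expression therefore gives $|H|\le\Gamma^{4r}$ on the imaginary axis. The third gives $|H|\ge\Gamma^{-4r}$ on the ray $\lambda=\rho\,e^{\mathrm i\pi/4}$ with $\rho\ge a^2$, where $|\lambda-d_i|\ge\rho/\sqrt2$.

The function $H(\lambda)\prod_i(\lambda+d_i)/(\lambda-d_i)$ is analytic and bounded in the right half-plane, and it has the same modulus as $H$ on the imaginary axis. By the maximum principle, on the ray we have
\begin{equation}
\sum_i\ln\left|\frac{\lambda+d_i}{\lambda-d_i}\right|\le8r\ln\Gamma.
\end{equation}
Every term is positive, and the $i$th term exceeds $1/2$ for $d_i\le\rho\le2d_i$. We integrate against $\dd\rho/\rho$ over $[a^2,1]$ and obtain $\frac12n\ln2\le16\,r\ln(1/a)\ln\Gamma$. This proves Eq.~\eqref{eq:tradeoff} and the upper bound in Eq.~\eqref{eq:robust}.

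For the lower bound it is enough to treat $r=2$ and $\beta=2$. We use a single block \eqref{eq:block} with $q=0$ and $\epsilon=1/24$, but with the rates
\begin{equation}
d_i=a^{2/3}e^{-\eta i},\qquad\eta=\frac{2\pi^2}{\ln(1/a)},\qquad1\le i\le N=\left\lfloor\frac{\ln^2(1/a)}{12\pi^2}\right\rfloor .
\end{equation}
They lie in $[a^{5/6},a^{2/3}]$. By Eq.~\eqref{eq:xd} the densities lie in $[a^{1/3}/4,a^{1/6}]$, and their sum tends to zero with $a$. We choose the $b_i$ so that
\begin{equation}
1+\epsilon\sum_i\frac{b_ix_i}{\lambda-d_i}=\prod_i\frac{\lambda+d_i}{\lambda-d_i}.
\label{eq:mirror}
\end{equation}
By Eq.~\eqref{eq:char}, the eigenvalues of $J_0=\sD-\epsilon\,\x'\mathbf b^{\!\top}$ are then $-d_i$. The residues satisfy
\begin{equation}
\epsilon|b_i|x_i=2d_i\prod_{j\ne i}\coth\frac{\eta|i-j|}2\le2d_i\exp\left[\frac2\eta\int_0^\infty\ln\coth\frac u2\,\dd u\right]=2d_i\,a^{-1/4},
\end{equation}
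since the integrand decreases and the integral equals $\pi^2/4$. Thus $\epsilon|b_i|\le8a^{1/12}$, and $\|\mathbf b\|\le1$ for small $a$. Equation~\eqref{eq:embed} now gives a sink of both models with $n=N+1$ types.

On the imaginary axis the function \eqref{eq:mirror} has modulus one, and $\|(\lambda-\sD)^{-1}\|\le a^{-5/6}$ for the rare types. The Sherman-Morrison formula then gives $\|(\lambda-J_0)^{-1}\|\le2a^{-5/3}$. By Eq.~\eqref{eq:triang}, the solution of $(\lambda-J)\p=\mathbf v$ is
\begin{equation}
s=\frac{\one^{\!\top}\mathbf v}{\lambda+1/2},\qquad\p'=(\lambda-J_0)^{-1}\big(\mathbf v'-\tfrac12s\,\x'\big),\qquad p_0=s-\sum_{j\ge1}p_j.
\end{equation}
Hence $\|(\lambda-J)^{-1}\|\le Cn\,a^{-5/3}\le a^{-2}$ for small $a$. The same bound holds for the restriction $J_T$, and $\Delta\ge a^2$ in both models.

\end{document}
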